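\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\pw}[1]{\langle #1 \rangle}

\begin{document}

\title[Overlapping isogenic blocks]{Overlapping isogenic blocks and the
entrywise calculus of quantized matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A real positive semidefinite matrix is $(r,\delta)$-quantized if it has at
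most $r$ distinct entries and its non-zero correlations have modulus at least
$\delta>0$. We prove that such matrices have bounded effective dimension: there
is an integer $n(r,\delta)$ such that any function on $(-\rho,\rho)$ or
$[0,\rho)$ which preserves positivity entrywise in dimension $n(r,\delta)$ also
preserves it for all $(r,\delta)$-quantized matrices with entries in that
interval, whatever their size. The proof passes through a local-to-global
principle for real symmetric matrices with entries in a fixed finite set. If the
principal minors up to a certain order are non-negative, then all signed
entrywise powers beyond a certain exponent are positive semidefinite; the order
and the exponent depend only on the set. The constants come from Ramsey's
theorem and compactness, and are not explicit.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Prelude}

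Let $\cP_N(I)$ denote the set of $N\times N$ positive semidefinite matrices
with entries in $I\subset\R$. A function $f$ \emph{preserves positivity} on
$\cP_N(I)$ if $f[A]:=(f(a_{ij}))$ is positive semidefinite for every $A$ in
this set. By theorems of Schoenberg \cite{Sch} and Rudin \cite{Rudin}, only
power series with non-negative coefficients do so on $(-\rho,\rho)$ for all
$N$. A fixed dimension admits many more preservers. FitzGerald and Horn
\cite{FH} showed that, on $[0,\infty)$ and for $N\geq2$, a positive power
$x^\alpha$ is one exactly when $\alpha$ is an integer or $\alpha\geq N-2$.
Polynomial preservers with negative coefficients were found in
\cite{BGKP-fixeddim,KT}, and Bouthat and Guillot \cite{BG} have recently
characterized all preservers on $\cP_N((0,\rho))$.

These functions can be used on large matrices which have suitable structure.
Belton, Guillot, Khare and Putinar \cite{BGKP} study matrices that are constant
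on the blocks of a partition $\pi$, which they call \emph{isogenic}. If
$\cW_\pi$ is the incidence matrix of $\pi$ and $B$ is the compression of $A$,
then
\begin{equation}\label{Eiso}
f[A]=\cW_\pi\, f[B]\,\cW_\pi^T\qquad\text{for every } f .
\end{equation}
Thus, for the entrywise calculus, the effective dimension of $A$ is the number
of blocks. This reduction requires repeated rows. The question behind the
present paper is whether repeated \emph{entries} are enough.

An example indicates what to expect. Index $A$ by the two-element subsets of
$\{1,\ldots,v\}$, where $v\geq3$, and let $a_{xy}=|x\cap y|$. Then $A=WW^T$,
where $W$ is the incidence matrix of pairs and points. No two rows agree, so
(\ref{Eiso}) gives nothing. Nevertheless,
\[
f[A]=f(0)\,\bJ+\bigl(f(1)-f(0)\bigr)WW^T+\bigl(f(2)-2f(1)+f(0)\bigr)\Id ,
\]
where $\bJ$ is the matrix of ones. This is a sum of constant blocks which
overlap, with each index lying in four of them. A preserver on
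$\cP_3([0,\infty))$ is non-negative, non-decreasing and convex, so it preserves
the positivity of $A$ for every $v$.

Our main result extends this conclusion to matrices with no symmetry and no
prescribed pattern.

\begin{definition}
Let $r\geq1$ be an integer and let $0<\delta\leq1$. A real positive
semidefinite matrix $A$ is \emph{$(r,\delta)$-quantized} if it has at most $r$
distinct entries and $|a_{xy}|\geq\delta\sqrt{a_{xx}a_{yy}}$ whenever
$a_{xy}\neq0$.
\end{definition}

\begin{theorem}\label{Tmain}
For all $r$ and $\delta$ there is an integer $n=n(r,\delta)$ with the following
property. Let $I=(-\rho,\rho)$ or $I=[0,\rho)$, where $0<\rho\leq\infty$, and
suppose $f:I\to\R$ preserves positivity on $\cP_n(I)$. Then $f[A]$ is positive
semidefinite for every $(r,\delta)$-quantized matrix $A$, of any size, with
entries in $I$.
\end{theorem}

No regularity is assumed of $f$. The essential case is that of powers, where we
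obtain a FitzGerald--Horn theorem that does not involve the size of the matrix.
For $\alpha>0$, let $s^{\pw\alpha}:=\sgn(s)|s|^\alpha$, and set
$A^{\pw\alpha}:=(a_{xy}^{\pw\alpha})$ and
$|A|^{\circ\alpha}:=(|a_{xy}|^\alpha)$.

\begin{theorem}\label{Tpowers}
For all $r$ and $\delta$ there is a number $\alpha(r,\delta)>0$ such that
$|A|^{\circ\alpha}$ and $A^{\pw\alpha}$ are positive semidefinite for every
$(r,\delta)$-quantized matrix $A$ and every real $\alpha\geq\alpha(r,\delta)$.
\end{theorem}

This cannot be had by interpolation and the Schur product theorem alone: a
non-integer power agrees at three positive points with no power series having
non-negative coefficients.

Both theorems rest on a local-to-global principle. As in \cite{BGKP-pmp}, a
symmetric matrix is \emph{$k$-PMP} if its principal minors of order at most $k$
are non-negative.

\begin{theorem}\label{Tlocal}
Let $S\subset\R$ be finite.
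\begin{enumerate}
\item There exist $k$ and $\alpha_0$, depending only on $S$, such that
$A^{\pw\alpha}$ is positive semidefinite for every $k$-PMP symmetric matrix $A$
with entries in $S$ and every $\alpha\geq\alpha_0$.
\item If $f:S\to\R$ preserves positivity on $\cP_3(S)$, then there exists
$\alpha_0$, depending only on $S$ and $f$, such that $f^{\pw\alpha}$ preserves
positivity on $\cP_N(S)$ for all $N$ and all $\alpha\geq\alpha_0$.
\end{enumerate}
\end{theorem}

In fact, we determine exactly which families of symmetric matrices over $S$
have a common positive semidefinite signed power. The only obstructions are
block matrices with at most three groups, of the type which appears in
\cite[Section~6.2]{BGKP}; see Corollary~\ref{Ciff}.

\medskip

Several earlier results are close to ours. Bounds on critical exponents that do
not depend on the size are known for certain prescribed patterns of zeros
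\cite{GKR}. For $S=\{0,\pm1\}$, Theorem~\ref{Tlocal}(1) follows from a theorem
of Hershkowitz, Neumann and Schneider \cite{HNS}, in the $3$-PMP form of
\cite{BGKP-pmp}. For $S=\{0,\frac12,1\}$ and unit diagonal, Corollary~\ref{Ciff}
is Hoffman's theorem \cite{Hoffman} on graphs with bounded least eigenvalue.
Theorem~\ref{Tlocal}(2) may be seen as a discrete counterpart of the
stabilization theorem of Catlin and D'Angelo \cite{CD}.

Our main tool is a version of (\ref{Eiso}) with overlapping blocks, and it owes
much to previous work. The centres which we adjoin to a matrix are analogues of
the fat vertices of Hoffman graphs \cite{KKY}. The extraction of simplices by
Ramsey's theorem is familiar from the study of spherical codes \cite{BDKS,LSZ}.
Chevalier and Hrushovski \cite{CH} proved a model-theoretic structure theorem
for Hilbert spaces generated by vectors with finitely many inner products; our
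Lemma~\ref{Lorient} is a finite version of their argument by alternating
projections. Decompositions into boundedly many block matrices also follow from
the theorem of Beke, Goh, Hatami, Jaffe and Naylor on idempotent Schur
multipliers (see the account in \cite{Levene}). We use none of these structure
theorems, as we need a decomposition which is triangular with respect to the
diagonal entries and which holds under a local hypothesis. It is the positivity
statements above that we believe to be new.

\subsection{Summary of contents}

Section~\ref{Scentres} isolates the local condition, called tameness, and shows
that a tame matrix can be enlarged so that each of its large simplices has a
centre. The overlapping blocks are constructed in Section~\ref{Sblocks}. In
Section~\ref{Spowers} they are used to make high powers diagonally dominant,
which gives Theorem~\ref{Tlocal}. Section~\ref{Seffective} removes the
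dependence on the set of entries and passes from powers to arbitrary
preservers. Consequences, lower bounds and an open question are collected in
Section~\ref{Srams}.

\subsection{List of symbols}

\begin{itemize}
\item All matrices are real and have finite index sets. Indices are also called
\emph{points}.
\item For a symmetric matrix $A$, we write $a(x,y)$ for its entries and
$\nu(x):=a(x,x)$. Distinct points $x$ and $y$ are \emph{orthogonal} if
$a(x,y)=0$.
\item $A\succeq0$ means that $A$ is positive semidefinite, and $\circ$ is the
entrywise product.
\item $\bJ_U$ is the indicator function of the set $U$.
\item In Sections~\ref{Scentres} to \ref{Spowers}, $S\subset\R$ is a set with
$r$ elements, and an \emph{$S$-matrix} is a symmetric matrix with entries in
$S$.
\end{itemize}

\section{Block patterns and their centres}\label{Scentres}

\begin{definition}
A symmetric matrix is a \emph{Cauchy--Schwarz matrix} if $\nu(x)\geq0$ and
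$a(x,y)^2\leq\nu(x)\nu(y)$ for all $x$ and $y$, with equality only when rows
$x$ and $y$ are linearly dependent.
\end{definition}

In such a matrix, $\nu(x)=0$ if and only if row $x$ is zero. The property holds
for a matrix if and only if it holds for all principal submatrices of size at
most three. Positive semidefinite matrices have it, and $A$ has it if and only
if $A^{\pw\alpha}$ does.

\begin{definition}
A \emph{simplex} with \emph{value} $\lambda$ is a set $Q$ of at least two
points such that $a(p,q)=\lambda$ for all distinct $p$, $q\in Q$.

Let $t\geq2$. A \emph{$t$-pattern} consists of at most three disjoint sets
$Q_i$, each a singleton or a simplex of size $t$, such that $a$ is constant on
$Q_i\times Q_j$ whenever $i\neq j$. Its \emph{skeleton} is the matrix with
these constants off the diagonal, whose $i$th diagonal entry is $\nu(q)$ if
$Q_i=\{q\}$ and is the value of $Q_i$ otherwise.

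A matrix is \emph{$t$-tame} if the skeleton of each of its $t$-patterns is a
Cauchy--Schwarz matrix.
\end{definition}

Using singletons, we see that a $t$-tame matrix is itself a Cauchy--Schwarz
matrix.

\begin{lemma}\label{Ltame}
Given $S$ and $\alpha>0$, there exists $t$ with the following property. If $A$
is an $S$-matrix and $A^{\pw\alpha}$ is $3t$-PMP, then $B^{\pw\alpha}\succeq0$
for the skeleton $B$ of every $t$-pattern of $A$. In particular, $A$ is
$t$-tame.
\end{lemma}

\begin{proof}
The principal submatrix of $A^{\pw\alpha}$ on the pattern is positive
semidefinite, and hence so is the matrix of its block averages. The latter
differs from $B^{\pw\alpha}$ by a diagonal matrix of norm at most
$2t^{-1}\max_{s\in S}|s|^\alpha$. There are only finitely many $S$-matrices of
size at most three, so the result follows for large $t$.
\end{proof}

For the rest of this section and the next, we fix $t$ and set
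\[
K:=rt\qquad\text{and}\qquad m:=4t(K+1).
\]

\begin{lemma}\label{Lmajority}
If $Q$ is a simplex in a $t$-tame $S$-matrix and $y$ is any point, then
$a(\cdot,y)$ is constant on $Q$ outside a set of at most $K$ points.
\end{lemma}

\begin{proof}
This is clear if $y\in Q$. Otherwise, suppose values $s$ and $s'$ are taken on
disjoint subsets $Q_1$, $Q_2\subset Q$ of size $t$. The first two rows of the
skeleton of $(Q_1,Q_2,\{y\})$ are $(\lambda,\lambda,s)$ and
$(\lambda,\lambda,s')$. They are linearly dependent, and both vanish if
$\lambda=0$, so $s=s'$. Thus all values but one are taken fewer than $t$ times.
\end{proof}

A simplex $Q$ is \emph{large} if $|Q|\geq m$. In this case, let $a(Q,y)$ denote
the value of $a(\cdot,y)$ on the majority of $Q$. A \emph{centre} of $Q$ is a
point $z$ such that $a(z,y)=a(Q,y)$ for all points $y$. If $Q$ has value
$\lambda$ and centre $z$, then
\begin{equation}\label{Ecentre}
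a(z,q)=\lambda\quad(q\in Q),\qquad\text{and so}\qquad\nu(z)=a(Q,z)=\lambda .
\end{equation}

\begin{definition}
An $S$-matrix is \emph{closed} if it is $t$-tame, its rows are distinct, and
every large simplex has a centre, which is then unique.
\end{definition}

\begin{proposition}\label{Pclosure}
Every $t$-tame $S$-matrix with distinct rows is a principal submatrix of a
closed $S$-matrix.
\end{proposition}

\begin{proof}
Suppose the large simplex $Q$, with value $\lambda$, has no centre. Adjoin a
point $z$ by setting $a(z,y):=a(Q,y)$ and $\nu(z):=\lambda$. Then $z$ is a
centre of $Q$, and the rows remain distinct.

To see that the new matrix is $t$-tame, take a $t$-pattern containing $z$ and
let $Y$ be the set of its other points. As $|Y|<3t$, at least
$m-3t(K+1)\geq t$ points $q\in Q\setminus Y$ satisfy $a(q,y)=a(z,y)$ for all
$y\in Y$. Replace $z$ by one such point if $z$ lies in a simplex of the
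pattern, and by $t$ such points if $\{z\}$ is one of its singletons. The result
is a $t$-pattern of the old matrix with the same skeleton.

Next, if $z'$ was a centre of $Q'$, then it remains one. Indeed, each of the
identities
\[
a(q,q')=a(q,z')=a(Q,z')\qquad\text{and}\qquad a(q,q')=a(z,q')=a(Q',z)
\]
holds for a proportion at least $(1-K/m)^2>1/2$ of the pairs
$(q,q')\in Q\times Q'$. Hence $a(z',z)=a(Q,z')=a(Q',z)$.

Now repeat this step for as long as possible. At every stage, each adjoined
point is a centre of a simplex made up of earlier points. By induction, two
rows which agree on the original index set $X$ agree everywhere. As the rows
are distinct, there are never more than $r^{|X|}$ of them, so the process ends.
\end{proof}

\section{Compression along overlapping blocks}\label{Sblocks}

Throughout this section, $A$ is a closed $S$-matrix with index set $Z$. A
quantity is \emph{bounded} if it has a bound depending only on $r$ and $t$. Let
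\[
V_z:=\{x\in Z:a(x,z)=\nu(z)\}\qquad(z\in Z).
\]
A function $\varphi$ on $Z$ has \emph{complexity} at most $b$ if there are
points $y_1$, \ldots, $y_b$ such that $\varphi(x)$ is determined by $a(x,y_1)$,
\ldots, $a(x,y_b)$. The complexity of a set is that of its indicator function,
so $V_z$ has complexity at most one. We shall use four facts.

\begin{itemize}
\item[(F1)] If $x\in V_z$ and $x\neq z$, then $\nu(x)>\nu(z)$.
\item[(F2)] A large simplex with centre $z$ is contained in $V_z$.
\item[(F3)] If $\varphi$ has complexity at most $b$ and the large simplex $Q$
has centre $z$, then $\varphi(q)=\varphi(z)$ for all but at most $bK$ points
$q\in Q$.
\item[(F4)] For each $L\geq2$ there is an integer $R(L)\geq L$, depending only
on $r$ and $L$, such that any map into $Z$ from a set of at least $R(L)$
elements restricts, on some subset of size $L$, to a constant map or a
bijection onto a simplex.
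\end{itemize}

For (F1), if $\nu(z)=0$ then row $z$ is zero and row $x$ is not. If $\nu(z)>0$,
the Cauchy--Schwarz property gives $\nu(z)\leq\nu(x)$, and equality would make
the two rows identical. Facts (F2) and (F3) follow from (\ref{Ecentre}) and
Lemma~\ref{Lmajority}, and (F4) is Ramsey's theorem with $r+1$ colours.

The next lemma is the heart of the construction.

\begin{lemma}\label{Lorient}
For each $\ell\geq m$ there exists $D=D(r,t,\ell)$ with the following property.
Let $E\subset Z\times Z$ be such that, for all $z$, every simplex of size at
least $\ell$ contained in $E_z:=\{x:(x,z)\in E\}$ has centre $z$. Then
$E=E'\sqcup E''$, where each point is the first coordinate of at most $D$ pairs
in $E'$ and the second coordinate of at most $D$ pairs in $E''$.
\end{lemma}

\begin{proof}
Let $\eta:=\frac12(r+2)^{-2}$. Choose integers $L_{r+1}\geq\max\{\ell,K/\eta\}$
and $L_{k-1}\geq R(L_k)/\eta$ for $k=r+1$, \ldots, $1$, and set $D:=L_0$.

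Whenever a point is the first coordinate of at least one and at most $D$
remaining pairs, move these pairs to $E'$. Do the same for second coordinates
and $E''$. Suppose this does not exhaust $E$, and replace $E$ by what remains.
Then the partitions $\pi_0$ and $\pi_{-1}$ of $E$, by first and second
coordinate respectively, have all parts of size greater than $D$. We shall
derive a contradiction.

Let $g_0(x,z):=x$. For $k=1$, \ldots, $r+1$, we define a refinement $\pi_k$ of
$\pi_{k-2}$ and a map $g_k:E\to Z$. From each part of $\pi_{k-2}$, remove
disjoint subsets of size $L_k$ on which $g_{k-1}$ is constant or a bijection
onto a simplex, until this is no longer possible. These subsets, together with
the remaining elements as singletons, form $\pi_k$. On a part which $g_{k-1}$
maps onto a simplex, let $g_k$ be the centre of that simplex. On all other
parts, let $g_k:=g_{k-1}$. Thus $g_k$ is constant on each part of $\pi_k$.

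Call an element \emph{lost} if it is a singleton in some $\pi_k$. By (F4), at
most $\eta|E|$ elements become lost at each stage.

Let $1\leq k\leq r+1$ and $0\leq l\leq r+1$ have the same parity. The maps
$g_k$ and $g_l$ are constant on each part of $\pi_{\max\{k,l\}}$. By
Lemma~\ref{Lmajority}, the identity
\begin{equation}\label{Eadjoint}
a\bigl(g_{k-1}(e),g_l(e)\bigr)=a\bigl(g_k(e),g_l(e)\bigr)
\end{equation}
fails for at most $K$ elements $e$ in each such part, and therefore for at most
$\eta|E|$ elements which are not lost. Furthermore, the pairs in a part of
$\pi_2$ have distinct second coordinates. Hence at most $\eta|E|$ pairs $(x,z)$
which are not lost satisfy $g_2(x,z)=z$.

We have excluded at most $(r+2)^2\eta|E|<|E|$ elements. Let $e=(x,z)$ be one of
the others, and write $z_k:=g_k(e)$. The part of $\pi_1$ containing $e$ is
mapped injectively by $g_0$, so its image is a simplex in $E_z$ of size
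$L_1\geq\ell$. Thus $z_1=z$, and so $z_1\neq z_2$. Taking $l=k$ in
(\ref{Eadjoint}) shows that $z_{k-1}\in V_{z_k}$. For $2\leq k\leq r$, further
applications of (\ref{Eadjoint}) give
\begin{align*}
a(z_{k-2},z_k)&=a(z_{k-2},z_{k-1})=\nu(z_{k-1})\\
\text{and}\qquad a(z_{k-2},z_{k+1})&=a(z_{k-1},z_{k+1})=a(z_{k-1},z_k)=\nu(z_k).
\end{align*}
Hence $z_k=z_{k+1}$ implies $\nu(z_{k-1})=\nu(z_k)$, and then $z_{k-1}=z_k$, by
(F1). Since $z_1\neq z_2$, it follows that $z_k\neq z_{k+1}$ for
$1\leq k\leq r$. Thus $\nu(z_1)>\cdots>\nu(z_{r+1})$, which is impossible, as
$S$ has $r$ elements.
\end{proof}

A point may belong to arbitrarily many of the sets $V_z$. We now trim these
sets to obtain our blocks.

\begin{proposition}\label{Pblocks}
There exist sets $U_z$ of bounded complexity, with $z\in U_z\subset V_z$ for
all $z\in Z$, such that each point lies in boundedly many of them.
\end{proposition}

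\begin{proof}
We use downward induction on $\lambda=\nu(z)$. Suppose the sets $U_w$ with
$\nu(w)>\lambda$ have been constructed, with complexity and overlap at most
$c_1$.

For each $z$ with $\nu(z)=\lambda$, begin with $T_z:=V_z$. We shrink these sets
once for each value $\lambda'>\lambda$ of $\nu$, taken in increasing order.
Before the step for $\lambda'$, there will be a bounded number $c_2$ such that
\begin{itemize}
\item $z\in T_z\subset V_z$ and $T_z$ has complexity at most $c_2$, and
\item each $x$ with $\nu(x)<\lambda'$ lies in at most $c_2$ of the sets $T_z$.
\end{itemize}
Initially this holds with $c_2=1$, by (F1).

Consider the pairs $(x,z)$ with $\nu(z)=\lambda$, $\nu(x)=\lambda'$ and
$x\in T_z$. Let $E$ consist of those for which there is no $w\in T_z$ with
$\lambda<\nu(w)<\lambda'$ and $x\in U_w$. Each $x$ is the first coordinate of
at most $c_1c_2$ of the remaining pairs.

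We claim that Lemma~\ref{Lorient} applies to $E$, with $\ell=m+(c_1+c_2)K$. Let
$Q\subset E_z$ be a simplex of size at least $\ell$, with centre $w$. Then
$w\in T_z$, by (F3), and $\nu(w)<\lambda'$, by (F1) and (F2). If $w\neq z$ then
$\nu(w)>\lambda$, so $U_w$ is defined. As $w\in U_w$, some $q\in Q$ lies in
$U_w$, by (F3), and this contradicts $(q,z)\in E$. The claim follows.

Write $E=E'\sqcup E''$ as in the lemma, and replace $T_z$ by
\[
T_z\setminus\bigcup_{x:\,(x,z)\in E''}V_x .
\]
This set contains $z$, by (F1), and has complexity at most $c_2+D$. A point $x$
with $\nu(x)=\lambda'$ now lies in at most $c_1c_2+D$ of the sets $T_z$, so the
step is complete. After the last step, let $U_z:=T_z$. There are at most $r^2$
steps in the whole construction, so all constants remain bounded.
\end{proof}

Let $\Omega$ be the matrix indexed by $Z$ with $\Omega_{xz}:=\bJ_{U_z}(x)$.

\begin{theorem}\label{Tcompress}
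The matrix $\Omega$ has an inverse $\cM$ with integer entries, and there exists
$C=C(r,t)$ such that the following hold.
\begin{enumerate}
\item The absolute row sums of $\Omega$ and $\cM$ are at most $C$.
\item $\cM_{zz}=1$, and if $w\neq z$ and $\cM_{zw}\neq0$ then $\nu(w)<\nu(z)$.
\item For every $f:S\to\R$, the matrix $\cM f[A]\cM^T$ has at most $C$ non-zero
entries in each row.
\end{enumerate}
\end{theorem}

\begin{proof}
By (F1), the $(x,z)$ entry of $\Id-\Omega$ is zero unless $\nu(z)<\nu(x)$.
Hence $\cM=\sum_{j<r}(\Id-\Omega)^j$, which gives (1) and (2).

We claim that a function $\varphi$ of bounded complexity is a linear
combination of boundedly many of the functions $\bJ_{U_z}$; equivalently,
$\cM\varphi$ has boundedly many non-zero entries. Suppose $\varphi\neq0$ has
complexity at most $b$. Let $\lambda$ be the least value of $\nu$ on the
support of $\varphi$, and let $Y$ be the set of points of the support where it
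is attained. If $|Y|\geq R(m+bK)$, then $Y$ contains a simplex of size $m+bK$.
Its centre lies in the support, by (F3), and has diagonal entry less than
$\lambda$, by (F1) and (F2). This is impossible, so $|Y|<R(m+bK)$. The function
\[
\varphi-\sum_{z\in Y}\varphi(z)\bJ_{U_z}
\]
has bounded complexity and vanishes wherever $\nu\leq\lambda$. Repeating this
at most $r$ times proves the claim.

Column $z$ of $f[A]\cM^T$ is the function $\sum_w\cM_{zw}f(a(\cdot,w))$, which
has bounded complexity, by (1). The claim and symmetry now give (3).
\end{proof}

\section{Entrywise powers over a finite alphabet}\label{Spowers}

The following result gives positivity together with a localization property
that will be needed in Section~\ref{Seffective}.

\begin{theorem}\label{Tsquares}
Given $S$ and $t$, there exist $\alpha_0>0$ and an integer $b$ such that, for
every $t$-tame $S$-matrix $A$ and every $\alpha\geq\alpha_0$,
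\[
A^{\pw\alpha}=\sum_j\xi_j\xi_j^T ,
\]
where the support of each real vector $\xi_j$ contains no point $x$ with
$\nu(x)=0$ and no set of more than $b$ mutually orthogonal points. In
particular, $A^{\pw\alpha}\succeq0$.
\end{theorem}

\begin{proof}
The conclusion is unaffected by repeating rows and columns, and it passes to
principal submatrices. By Proposition~\ref{Pclosure}, we may therefore assume
that $A$ is closed, and also that $A\neq0$. Let $F:=A^{\pw\alpha}$.

Group the non-zero rows of $A$ into classes of proportional rows. From each
class, choose a point at which $\nu$ is least, and let $Z_*$ be the set of
chosen points. Let $\cM_*$ consist of the rows of $\cM$ indexed by $Z_*$, and
set
\[
\Psi:=F\cM_*^T\qquad\text{and}\qquad G:=\cM_*F\cM_*^T .
\]

The columns of $\Psi$ span the column space of $F$. Indeed, for $z\in Z_*$,
column $z$ of $\Psi$ is $F_z+\sum_{w\neq z}\cM_{zw}F_w$, where $F_w$ denotes
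column $w$ of $F$. Each $F_w$ which occurs in the sum is zero or a multiple of
some $F_{w'}$ with $w'\in Z_*$ and $\nu(w')\leq\nu(w)<\nu(z)$. The assertion
follows by induction on $\nu(z)$.

Next, let $\Delta$ be the diagonal matrix with entries $\nu(z)^{-\alpha/2}$ for
$z\in Z_*$. Then
\[
(\Delta G\Delta)_{zz'}=\sum_{w,w'}\cM_{zw}\cM_{z'w'}
\biggl(\frac{a(w,w')}{\sqrt{\nu(z)\nu(z')}}\biggr)^{\pw\alpha}.
\]
By Theorem~\ref{Tcompress}(2) and the Cauchy--Schwarz property, every ratio
which occurs with a non-zero coefficient has modulus at most one. Equality
requires that $w=z$, that $w'=z'$, and that rows $z$ and $z'$ be proportional,
so that $z=z'$. As $S$ is finite, all the other ratios have modulus at most
some $\vartheta<1$ which depends only on $S$. By Theorem~\ref{Tcompress}(1)
and~(3), we have $\Delta G\Delta=\Id+\cE$, where $\cE$ has absolute row sums at
most $(C+1)C^2\vartheta^\alpha$. Choose $\alpha_0$ so that this is at most
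$1/3$ for all $\alpha\geq\alpha_0$.

The Neumann series now gives $(\Id+\cE)^{-1}=\Id+\cE'$, where $\cE'$ is
symmetric with absolute row sums at most $1/2$. This inverse is diagonally
dominant, so it is a sum of matrices $uu^T$ in which $u$ has at most two
non-zero entries. The same is then true of $G^{-1}$.

Write $F=\Psi Y$ for some matrix $Y$. Then $\Psi^T=\cM_*F=GY$, and so
\[
F=\Psi G^{-1}\Psi^T=\sum_j\xi_j\xi_j^T ,
\]
where each $\xi_j$ is a linear combination of at most $2C$ columns of $F$.

It remains to consider the support of a column $F_w$. It contains no point with
$\nu(x)=0$. Any $m$ mutually orthogonal points form a large simplex $Q$ with
value zero, whose centre has zero row. Hence $a(Q,w)=0$, and $Q$ is not
contained in the support of $F_w$. Thus we may take $b=2Cm$.
\end{proof}

Together with Lemma~\ref{Ltame}, this gives a characterization.

\begin{corollary}\label{Ciff}
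Let $S\subset\R$ be finite and let $\mathcal{F}$ be a family of $S$-matrices.
The following are equivalent.
\begin{enumerate}
\item There exists $\alpha>0$ such that $A^{\pw\alpha}\succeq0$ for all
$A\in\mathcal{F}$.
\item There exists $\alpha_0>0$ such that $A^{\pw\alpha}\succeq0$ for all
$A\in\mathcal{F}$ and all $\alpha\geq\alpha_0$.
\item There exists $t$ such that every $A\in\mathcal{F}$ is $t$-tame.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{Tlocal}]
Let $t$ be given by Lemma~\ref{Ltame} with $\alpha=1$. Part (1) follows from
Theorem~\ref{Tsquares}, with $k=3t$.

For (2), Ramsey's theorem and its bipartite version provide $t'$, depending
only on $r$ and $t$, with the following property. Given at most three disjoint
sets of points of an $S$-matrix, each of size $1$ or $t'$, those of size $t'$
can be shrunk to size $t$ so as to obtain a $t$-pattern.

Let $A\in\cP_N(S)$ and apply this to a $t'$-pattern of $f[A]$. Its skeleton is
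$f[B]$, where $B$ is the skeleton of the resulting $t$-pattern of $A$. By
Lemma~\ref{Ltame}, we have $B\succeq0$, and so $f[B]\succeq0$. Hence $f[A]$ is
a $t'$-tame $f(S)$-matrix, and Theorem~\ref{Tsquares} applies.
\end{proof}

\section{The effective dimension of a quantized matrix}\label{Seffective}

The exponent in Theorem~\ref{Tsquares} deteriorates as two entries approach one
another, or as two rows become nearly proportional. To obtain a uniform bound,
we round the entries, localize with the rounded matrix, and treat each local
piece by interpolation.

\begin{lemma}\label{Lpolya}
Let $J\subset(0,\infty)$ be a non-degenerate compact interval, let
$\gamma:J\to(0,\infty)$ be smooth, and let $d\geq1$ be an integer. There exists
$\alpha_1$ such that, for every $\alpha\geq\alpha_1$ and every $T\subset J$
with $|T|\leq d$, some polynomial $P$ with non-negative coefficients satisfies
\[
P(-1)=0\qquad\text{and}\qquad P(\tau-1)=\tau^\alpha\gamma(\tau)\quad(\tau\in T).
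\]
\end{lemma}

\begin{proof}
We may assume that $|T|=d$. Write $\alpha=k+\theta$, where $k$ is an integer
and $0\leq\theta<1$. Choose $c>0$ such that $\tau^\theta\gamma(\tau)\geq2c$ for
all $\tau\in J$ and $\theta\in[0,1]$. Let $q$ be the polynomial of degree less
than $d$ which interpolates $(\tau^\theta\gamma(\tau)-c)^{1/2}$ on $T$. By
Newton's formula, its coefficients are bounded independently of $T$ and
$\theta$. The polynomial
\[
p(\tau):=c+q(\tau)^2+\prod_{\sigma\in T}(\tau-\sigma)^2
\]
agrees with $\tau^\theta\gamma(\tau)$ on $T$. It belongs to a fixed compact set
of monic polynomials of degree $2d$ which are at least $c$ on $\R$.

For each $p$ in this compact set, P\'olya's theorem \cite{Polya} shows that all
$k+2d+1$ coefficients of $P(s):=(1+s)^kp(1+s)$ are positive when $k$ is large.
This condition is open in $p$ and persists when $k$ increases. Hence it holds
for all these $p$ and all $k$ beyond some positive threshold.
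\end{proof}

\begin{proposition}\label{Pround}
Let $S\subset[0,1]$ be a finite set containing $0$, and let $r\geq1$. There
exist $\epsilon>0$ and $\alpha_1>0$ with the following property. If $A\succeq0$
has at most $r$ distinct entries, each of which is zero or within $\epsilon$ of
a non-zero element of $S$, then $A$ has non-negative entries and
$A^{\circ\alpha}\succeq0$ for all $\alpha\geq\alpha_1$.
\end{proposition}

\begin{proof}
Take $\epsilon<1$ to be less than half the least gap in $S$. Let $A_0$, with
entries $a_0(x,y)$, be obtained by rounding each entry of $A$ to the nearest
element of $S$. It has the same zeros as $A$.

Let $t$ be given by Lemma~\ref{Ltame} for $S$ and the exponent $1$. There are
only finitely many $S$-matrices of size at most $3t$, so $A_0$ is $3t$-PMP if
$\epsilon$ is small enough. Then $A_0$ is $t$-tame, and Theorem~\ref{Tsquares}
gives $\beta$ and $b$, depending only on $S$, such that
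$A_0^{\circ\beta}=\sum_j\xi_j\xi_j^T$, with supports as described there. Let
\[
H_{xy}:=\frac{a(x,y)^\alpha}{a_0(x,y)^\beta}\quad\text{if }a(x,y)\neq0,
\qquad H_{xy}:=0\quad\text{otherwise}.
\]
Then $A^{\circ\alpha}=\sum_j(\xi_j\xi_j^T)\circ H$, so it suffices to show that
$H$ is positive semidefinite on the support $Y$ of each $\xi_j$.

Let $B$ be a maximal set of mutually orthogonal points in $Y$, so that
$|B|\leq b$. For $x$, $y\in Y$, set
\[
\zeta(x):=\frac{1}{\sqrt{2b}}\sum_{q\in B}a(x,q)\qquad\text{and}\qquad
\tau_{xy}:=\frac{a(x,y)}{\zeta(x)\zeta(y)} ;
\]
here $\zeta(x)>0$, by maximality. Write $A$ as the Gram matrix of vectors
$v_x$. Then $\zeta(x)$ is the inner product of $v_x$ with
$(2b)^{-1/2}\sum_{q\in B}v_q$, which has norm at most one. Hence
$A-\zeta\zeta^T\succeq0$ on $Y$, and therefore
\begin{equation}\label{Echart}
(\tau_{xy}-1)_{x,y\in Y}\succeq0 .
\end{equation}
(Subtracting a rank-one part in this way goes back to \cite{FH}.) The numbers
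$\tau_{xy}$ take at most $d:=r^{2b+1}$ values.

Define $\zeta_0$ and $\tau^0$ by the same formulas, using $A_0$ and the same
set $B$. The non-zero numbers $\tau^0_{xy}$ lie in a finite set
$T_0\subset(0,\infty)$ which depends only on $S$. Fix a compact interval
$J\subset(0,\infty)$ containing $T_0$ in its interior, and a smooth positive
function $\gamma$ on $J$ which equals $\sigma^{-\beta}$ near each
$\sigma\in T_0$. If $\epsilon$ is small enough, in terms of $S$ alone, then
$\tau_{xy}\in J$ and $\gamma(\tau_{xy})=(\tau^0_{xy})^{-\beta}$ whenever
$a(x,y)\neq0$.

For $\alpha\geq\alpha_1$, Lemma~\ref{Lpolya} now provides a polynomial $P$ with
non-negative coefficients such that
\[
H_{xy}=\frac{\zeta(x)^\alpha}{\zeta_0(x)^\beta}\;P(\tau_{xy}-1)\;
\frac{\zeta(y)^\alpha}{\zeta_0(y)^\beta}\qquad(x,y\in Y).
\]
This matrix is positive semidefinite, by (\ref{Echart}) and the Schur product
theorem.
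\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tpowers}]
Deleting zero rows and applying a positive diagonal congruence, we may assume
that $A$ has unit diagonal, at the cost of replacing $r$ by $r':=r^3$. Then
$A\circ A$ is positive semidefinite and has at most $r'$ distinct entries, all
in $\{0\}\cup[\delta^2,1]$.

For each point of the cube $[\delta^2,1]^{r'}$, apply
Proposition~\ref{Pround} to the set consisting of its coordinates and $0$.
Finitely many of the resulting $\epsilon$-neighbourhoods cover the cube. Hence
there exists $\alpha_1=\alpha_1(r,\delta)$ such that
$|A|^{\circ\alpha}=(A\circ A)^{\circ\alpha/2}\succeq0$ for all
$\alpha\geq2\alpha_1$. Since $A^{\pw\alpha}=A\circ|A|^{\circ(\alpha-1)}$, we may
take $\alpha(r,\delta)=2\alpha_1+1$.
\end{proof}

To pass from powers to general preservers, we use a standard argument from the
theory of Chebyshev systems \cite{KS}.

\begin{lemma}\label{Lmixture}
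Let $h$ be smooth on $(0,\rho)$, and suppose $h$ and $h'$ preserve positivity
on $\cP_r((0,\rho))$. On any set of at most $r$ points of $(0,\rho)$, the
function $h$ is a limit of non-negative combinations of the powers $x^\beta$
with $\beta\geq0$.
\end{lemma}

\begin{proof}
Let $g(s):=h(e^s)$ and $\partial:=\mathrm{d}/\mathrm{d}s$. Testing on rank-one
matrices shows that $(g(s_i+s_j))_{i,j=1}^r$ and $(g'(s_i+s_j))_{i,j=1}^r$ are
positive semidefinite. Taking divided differences and letting the nodes
coalesce, as in \cite[Lemma~2.1]{BG}, we obtain
\begin{equation}\label{Ehankel}
q(\partial)^2g\geq0\qquad\text{and}\qquad\partial\,q(\partial)^2g\geq0
\end{equation}
for every real polynomial $q$ of degree less than $r$.

Denote the given points by $e^{s_i}$. By the bipolar theorem, it suffices to
show that $\sum_iw_ig(s_i)\geq0$ whenever
$\phi(\beta):=\sum_iw_ie^{\beta s_i}$ is non-negative on $[0,\infty)$. The
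vectors $w$ with this property form a closed pointed cone, so we may assume
that $w$ spans an extreme ray. Discard the points for which $w_i=0$, and
suppose $j$ points remain.

The function $\phi$ has at most $j-1$ real zeros, counted with multiplicity. It
has exactly $j-1$ in $[0,\infty)$. Otherwise, some exponential sum $\psi$ with
the same exponents, not proportional to $\phi$, would vanish to at least the
same order at each of these zeros. Then $\psi/\phi$ would be bounded on
$[0,\infty)$, contradicting extremality. Let $p$ be the monic polynomial with
these $j-1$ zeros. The positive zeros have even multiplicity, so
$p(\partial)g\geq0$, by (\ref{Ehankel}).

Choose $\kappa\geq0$ greater than all the zeros. Interpolate $g$ at the $j$
points $s_i$ by $g_0+ce^{\kappa s}$, where $p(\partial)g_0=0$; this is possible
because such functions form a Chebyshev space of dimension $j$. Since
$\partial-\beta=e^{\beta s}\partial e^{-\beta s}$, applying Rolle's theorem
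$j-1$ times gives a point $s$ at which
$p(\partial)g(s)=c\,p(\kappa)e^{\kappa s}$. Hence $c\geq0$. Finally,
$\sum_iw_ig_0(s_i)=0$, by the choice of $p$, and so
$\sum_iw_ig(s_i)=c\,\phi(\kappa)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Fix an integer $k\geq\alpha(r,\delta)$ and let $n:=2^{k+2}\max\{r,3\}$. Suppose
first that $I=(-\rho,\rho)$, and set $f_\pm(x):=\frac12(f(x)\pm f(-x))$. We use
two familiar doubling arguments; see, for example, \cite{Hiai}. Applying $f$ to
$\left(\begin{smallmatrix}B&-B\\-B&B\end{smallmatrix}\right)$ and testing on
vectors $(u,\pm u)$ shows that $f_+$ and $f_-$ preserve positivity on
$\cP_{n/2}([0,\rho))$.

Let $h$ be either of these functions. By Vasudeva's theorem \cite{Vas}, it is
non-negative, non-decreasing and continuous on $(0,\rho)$. Apply $h$ to $sB_0$,
where
\begin{equation}\label{EB0}
B_0:=\begin{pmatrix}2&1&1\\1&1&0\\1&0&1\end{pmatrix}\succeq0,
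\end{equation}
and let $s\to0^+$. The limit has determinant $-h(0^+)(h(0^+)-h(0))^2$, and
$0\leq h(0)\leq h(0^+)$, so $h$ is continuous at $0$. Hence $f$ is continuous
on $I$.

As $B+s\bJ\succeq0$ whenever $B\succeq0$ and $s\geq0$, averaging $f(x+s)$
against a smooth probability density supported in $(0,\epsilon)$ gives a smooth
preserver on a slightly smaller interval. These functions converge pointwise to
$f$ as $\epsilon\to0$, so we may assume that $f$ is smooth.

If a smooth function $g$ preserves positivity on $\cP_{2l}([0,\rho))$, then
$g'$ does so on $\cP_l([0,\rho))$. Indeed, applying $g$ to
$\left(\begin{smallmatrix}B+s\bJ&B\\B&B\end{smallmatrix}\right)$ and testing on
$(u,-u)$ gives $g[B+s\bJ]-g[B]\succeq0$ for small $s>0$. It follows that
$f_\pm^{(j)}$ preserves positivity on $\cP_r([0,\rho))$ for $0\leq j\leq k+1$.
In particular, $f^{(j)}(0)\geq0$ for these $j$.

By Taylor's theorem,
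\[
f(x)=\sum_{j<k}\frac{f^{(j)}(0)}{j!}x^j+R_+(|x|)+\sgn(x)R_-(|x|),
\]
where
\[
R_\pm(x):=\frac{x^k}{(k-1)!}\int_0^1(1-s)^{k-1}f_\pm^{(k)}(sx)\,\mathrm{d}s .
\]
Let $A$ be $(r,\delta)$-quantized, with entries in $I$, and let $T$ be the set
of moduli of its entries. Apply Lemma~\ref{Lmixture} to $f_\pm^{(k)}$ at the
non-zero points of $sT$, for each $s\in(0,1]$, and integrate. This shows that,
on $T$, both $R_+$ and $R_-$ are limits of non-negative combinations of the
powers $x^\alpha$ with $\alpha\geq k$; note that all these functions vanish at
$0$.

Thus $f[A]$ is a limit of non-negative combinations of $\bJ$, $A$, \ldots,
$A^{\circ(k-1)}$ and the matrices $|A|^{\circ\alpha}$ and $A^{\pw\alpha}$ with
$\alpha\geq k$. These are positive semidefinite, by the Schur product theorem
and Theorem~\ref{Tpowers}.

If $I=[0,\rho)$, the same argument applies with $f$ in place of $f_\pm$ and a
single remainder term.
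\end{proof}

\section{Ramifications}\label{Srams}

\subsection{Differential criteria in arbitrary size}

Let $n=n(r,\delta)$, and let $f$ be continuous on $[0,\rho)$ and of class
$C^{2n-2}$ on $(0,\rho)$. By \cite[Theorem~1.1]{BG} and continuity, $f$
preserves positivity on $\cP_n([0,\rho))$ if
\[
f^{(j)}\geq0\quad(0\leq j<n)\qquad\text{and}\qquad
\Bigl(\bigl(x\tfrac{\mathrm{d}}{\mathrm{d}x}\bigr)^{i+j}f\Bigr)_{i,j=0}^{n-1}
\succeq0
\]
on $(0,\rho)$. By Theorem~\ref{Tmain}, this finite list of inequalities ensures
that $f$ preserves the positivity of every $(r,\delta)$-quantized matrix with
entries in $[0,\rho)$.

\subsection{Sparse factorization}

Let $S$ be finite and let $A\in\cP_N(S)$. Remove repeated rows and embed the
result in a closed matrix, using Lemma~\ref{Ltame} and
Proposition~\ref{Pclosure}. Let $\cW$ consist of the $N$ rows of $\Omega$ which
correspond to the points of $A$, with zero columns deleted. Then
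Theorem~\ref{Tcompress} gives
\[
f[A]=\cW B_f\cW^T\qquad\text{for every } f:S\to\R,
\]
where $\cW$ is a $0$--$1$ matrix which does not depend on $f$, and each row of
$\cW$ and of $B_f$ has at most $C(S)$ non-zero entries. This is the promised
extension of (\ref{Eiso}). Once the factors are known, $f[A]$ can be applied to
a vector in $O_S(N)$ arithmetic operations.

\subsection{Graphs with bounded least eigenvalue}

Let $\Gamma$ be the adjacency matrix of a graph and let $A=\Id+\frac12\Gamma$.
Inspection of the skeletons shows that $A$ is $t$-tame exactly when the graph
has no induced star $K_{1,t}$, and no clique of size $2t$ together with a
further vertex joined to exactly $t$ of its members. Since
$A^{\pw\alpha}=\Id+2^{-\alpha}\Gamma$, Corollary~\ref{Ciff} says that these are
the only obstructions to a lower bound on the least eigenvalue. This is the
theorem of Hoffman \cite{Hoffman} mentioned above.

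\subsection{Lower bounds and limitations}

The power in Theorem~\ref{Tlocal}(1) cannot be omitted. If $\Gamma$ is the
adjacency matrix of a cubic bipartite graph with girth greater than $k$, then
$\Id+\frac7{20}\Gamma$ has the eigenvalue $-\frac1{20}$. However, it is
$k$-PMP, because a forest with maximum degree at most three has spectral radius
less than $2\sqrt2<\frac{20}7$.

The dimension three in Theorem~\ref{Tlocal}(2) is optimal. On $S=\{0,1,2\}$,
the indicator function $f$ of $\{1,2\}$ preserves positivity on $\cP_2(S)$ and
equals all of its powers, but $\det f[B_0]=-1$ for the matrix $B_0$ in
(\ref{EB0}).

Next, let $r\geq3$ and $d:=r-1$. The matrix indexed by $\{\pm1\}^d$ with
entries $2d+\langle x,y\rangle$ is $(r,\frac13)$-quantized. Its image under a
smooth function $f$ has the eigenvalue
\[
\sum_{j=0}^d(-1)^j\binom dj f(3d-2j)=2^df^{(d)}(\sigma)
\qquad\text{for some }\sigma\in(d,3d).
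\]
This is negative when $f(x)=x^\alpha$ with $r-3<\alpha<r-2$, although such a
power preserves positivity on $\cP_{r-1}([0,\infty))$. Hence
\[
\alpha(r,\delta)\geq r-2\qquad\text{and}\qquad n(r,\delta)\geq r
\qquad\text{whenever }\delta\leq\tfrac13 .
\]

Our upper bounds come from repeated use of Ramsey's theorem and from
compactness, and we expect them to be far from the truth. We have not been able
to decide whether the dependence on $\delta$ in Theorems~\ref{Tmain}
and~\ref{Tpowers} is necessary, or whether the number of distinct entries alone
controls the effective dimension.

\end{document}
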